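# Optimal Oblivious Decision-Making with No Communication: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n\ge 2$ agents holds an independent input, uniform on $[0,1]$, and drops it into one of two bins of capacity $\delta>0$. In an *oblivious* algorithm, each agent chooses by a private coin, without looking at its input. The main theorem of Georgiades, Mavronicolas and Spirakis (FCT 1999) asserts that fair coins maximize the probability of no overflow among such algorithms, and gives a formula for the maximum. As printed, this is false whenever $\delta<n$.

We give a short proof of the corrected theorem, for all $n\ge2$ and $\delta>0$. The printed formula is the maximum over those oblivious algorithms in which no two agents favor opposite bins; these include all algorithms with a common bias. Over all oblivious algorithms, the maximum is attained by dividing the agents as evenly as possible. The proof uses only comparisons of averages. We also show that, for $\delta<n$, fair coins are the only interior solution of the original optimality conditions, and that they form a saddle point.

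## 1 Introduction

In *distributed decision-making*, several agents pursue a common objective while each knows only part of the input. Papadimitriou and Yannakakis [5] studied a *load balancing* instance, in which three agents place random inputs into two bins and win if neither bin overflows.

Georgiades, Mavronicolas and Spirakis [3] considered $n$ agents, bins of capacity $\delta$, and no communication. Their main theorem [3, Theorem 2] concerns *oblivious* algorithms, in which the agents toss private coins and ignore their inputs. It states that the largest winning probability is that of fair coins. Their argument, the only one we know of, expands the winning probability by inclusion-exclusion and sets its partial derivatives to zero. It then takes all biases to be equal, and examines the roots of a polynomial with antisymmetric coefficients.

The printed statement cannot be proved, because it is false. For $n=2$ and $\delta=1$, fair coins win with probability $3/4$, whereas two agents assigned to different bins always win. Vanishing derivatives are not necessary for a maximum on the boundary, and so the argument misses this algorithm. Two further steps are left unjustified. A symmetric system of equations may have asymmetric solutions. Also, antisymmetric coefficients make $1$ a root but do not exclude other positive roots, as $(z-1)(z-2)(2z-1)$ shows. Thus the argument is incomplete even for equal biases.

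In this work, we correct the statement and prove it for all $n\ge2$ and $\delta>0$ (Theorem 1). The value claimed in [3] is the maximum over oblivious algorithms with equal biases, and indeed over all those in which no two agents favor opposite bins. The maximum over all oblivious algorithms is attained when agent $i$ chooses bin $i \bmod 2$. It is strictly larger unless $\delta\ge n$, in which case overflow is impossible (Corollary 1). Neither algorithm depends on $n$, so the *uniformity* emphasized in [3] survives, although the second algorithm requires agents to know the parity of their indices.

The proof has two steps. First, averaging over a sliding interval shows that a more even division of the agents is never worse (Lemma 1 and Proposition 2). Second, averaging adjacent terms shows that this remains true when some agents toss fair coins (Proposition 1). No derivatives, polytope volumes or polynomial roots are needed. Alternating sums appear only to write the answer in the form used in [3]. A separate argument, on which Theorem 1 does not depend, solves the optimality conditions of [3] in the open cube when $\delta<n$ (Theorem 2). We do not treat non-oblivious algorithms.

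The ingredients are classical. Lemma 1 is the uniform case of a result of Esary, Marshall and Proschan [1, Section 4] on convolution powers of a log-concave distribution function. Passing from monotonicity in the capacity to monotonicity in the number of summands is also an idea from that literature; see [6] for a recent account of the former property. For uniform inputs, a sliding interval replaces the total positivity used in [1]. Proposition 1 is an instance of the fact that convolution preserves symmetric unimodality [7]. Viewing a biased coin as a mixture of a fixed bit and a fair coin is standard [4]. Our contribution is the correction and the short argument assembled from these ideas. Everything needed for Theorem 1 is proved below.

## 2 Framework and Preliminaries

### 2.1 Model and Problem Definition

Fix $n\ge2$ and $\delta>0$. Players $P_1,\dots,P_n$ receive independent inputs $x_1,\dots,x_n$, uniform on $[0,1]$. An *oblivious algorithm* is a vector $\mathbf a\in[0,1]^n$. Player $P_i$ chooses bin $0$ with probability $a_i$ and bin $1$ otherwise, independently of the inputs and of the other players. The *winning probability* $W(\mathbf a)$ is the probability that the inputs in each bin sum to at most $\delta$.

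This is the definition in [3, Section 2.1], and the one for which the formula in [3, Theorem 2] is computed. Section 3.2 of [3] also describes the players' choices as thresholds on their inputs. That reading does not rescue the printed statement, since thresholds $0$ and $1$ give the same counterexample.

Call $\mathbf a$ *one-sided* if all $a_i\ge\frac12$ or all $a_i\le\frac12$. In particular, every algorithm with $a_1=\dots=a_n$ is one-sided. Write $\mathbf h=\langle\frac12,\dots,\frac12\rangle$. The maximum claimed in [3, Theorem 2] is

$$
V=\frac1{n!}\left(\frac\delta2\right)^n\sum_{r=0}^n\binom nr^2\sigma_r\,\sigma_{n-r},
\qquad\text{where}\quad
\sigma_r=\sum_{0\le l\le r,\ l<\delta}(-1)^l\binom rl\left(1-\frac l\delta\right)^r .
$$

### 2.2 Combinatorial Preliminaries

A sequence $c_0,\dots,c_m$ is *symmetric unimodal* if $c_k=c_{m-k}$ for all $k$, and $c_k\le c_{k+1}$ whenever $2k<m$. Equivalently, $c_j\le c_k$ whenever $k$ is at least as close to $m/2$ as $j$ is.

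**Proposition 1.** *Let $c_0,\dots,c_m$ be symmetric unimodal, with $m\ge1$. Then the sequence $c'_k=(c_k+c_{k+1})/2$, $0\le k\le m-1$, is symmetric unimodal, and $c'_0\ge c_0$.*

*Proof.* Symmetry is inherited. If $2k<m-1$, then $k+1\le m/2$, so $k+2$ is at least as close to $m/2$ as $k$ is. Hence $c'_{k+1}-c'_k=(c_{k+2}-c_k)/2\ge0$. Finally, $c_1\ge c_0$ gives $c'_0\ge c_0$. ∎

### 2.3 Probabilistic Lemmas

For $t>0$, let $F_k(t)$ be the probability that $k$ independent uniform inputs sum to at most $t$. Then $F_0(t)=1$ and $F_k(t)>0$. Conditioning on the last input gives

$$
F_{k+1}(t)=\int_{I_t}F_k(s)\,ds,\qquad I_t=(\max\{0,t-1\},\,t]. \tag{1}
$$

**Lemma 1.** *For each $t>0$, the ratio $\rho_k(t)=F_{k+1}(t)/F_k(t)$ is nonincreasing in $k$.*

*Proof.* By (1),

$$
\rho_{k+1}(t)=\frac{\int_{I_t}\rho_k(s)F_k(s)\,ds}{\int_{I_t}F_k(s)\,ds}
$$

is the average of $\rho_k$ over $I_t$ with weight $F_k$. Suppose that $\rho_k$ is a nondecreasing function, as $\rho_0(t)=\min\{t,1\}$ is. The average is then at most the value at the right endpoint, so $\rho_{k+1}(t)\le\rho_k(t)$.

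As $t$ grows, neither endpoint of $I_t$ moves left. Advancing the right endpoint adds values at least as large as all those present. Advancing the left endpoint removes values at most as large as all those kept. Neither operation lowers the average. Hence $\rho_{k+1}$ is also a nondecreasing function, and the lemma follows by induction. ∎

The next formula is classical [2, Section I.9]. We need it only to recognize $V$.

**Lemma 2.** *For each $k\ge 0$, $F_k(\delta)=\delta^k\sigma_k/k!$.*

*Proof.* Let $\varphi_k(u)=u^k/k!$ for $u>0$, and $\varphi_k(u)=0$ otherwise. For $l\ge0$, the integral of $\varphi_k(s-l)$ over $s\in I_t$ is $\varphi_{k+1}(t-l)-\varphi_{k+1}(t-l-1)$. So (1) and Pascal's rule give, by induction on $k$,
$$F_k(t)=\sum_{l=0}^k(-1)^l\binom kl\varphi_k(t-l).$$
Set $t=\delta$. ∎

## 3 Oblivious Algorithms

### 3.1 The Winning Probability

Let $K$ be the number of players that choose bin $0$, and set $g_k=F_k(\delta)F_{n-k}(\delta)$.

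**Proposition 2.** *For every oblivious algorithm, $W(\mathbf a)=\mathbf E[g_K]$. In particular, $W(\mathbf h)=V$. The sequence $g_0,\dots,g_n$ is symmetric unimodal.*

*Proof.* Given the players' choices, the two loads are independent sums of $K$ and $n-K$ uniform inputs. Hence $W(\mathbf a)=\mathbf E[g_K]$. In particular, $W(\mathbf h)=2^{-n}\sum_r\binom nr g_r$, which equals $V$ by Lemma 2. Clearly $g_k=g_{n-k}$. If $2k<n$, then $k\le n-k-1$, and Lemma 1 gives

$$
\frac{g_{k+1}}{g_k}=\frac{\rho_k(\delta)}{\rho_{n-k-1}(\delta)}\ge1. \qquad ∎
$$

### 3.2 The Optimal Oblivious Algorithms

**Theorem 1.** *Let $n\ge2$ and $\delta>0$.*

*(a) The maximum of $W$ over one-sided algorithms is $V$, and it is attained at $\mathbf h$. In particular, the same holds over algorithms with $a_1=\dots=a_n$.*

*(b) The maximum of $W$ over all oblivious algorithms is*

$$
g_{\lfloor n/2\rfloor}=\frac{\delta^n\,\sigma_{\lfloor n/2\rfloor}\,\sigma_{\lceil n/2\rceil}}{\lfloor n/2\rfloor!\ \lceil n/2\rceil!},
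$$

*and it is attained when each $P_i$ chooses bin $i\bmod 2$.*

*Proof.* (a) For $0\le k\le m\le n$, let $w_{m,k}$ be the winning probability when $k$ players are assigned to bin $0$, another $m-k$ are assigned to bin $1$, and the remaining $n-m$ toss fair coins. Then $w_{n,k}=g_k$, and conditioning on one coin gives

$$
w_{m-1,k}=\tfrac12\,(w_{m,k}+w_{m,k+1}),\qquad 0\le k<m. \tag{2}
$$

By Propositions 1 and 2, every row $w_{m,0},\dots,w_{m,m}$ is symmetric unimodal, and the first entries $e_m=w_{m,0}$ satisfy

$$
V=e_0\ge e_1\ge\dots\ge e_n .
$$

Let $\mathbf a$ be one-sided. Exchanging the bins if necessary, assume that all $a_i\ge\frac12$. Player $P_i$ can make its choice as follows: with probability $2a_i-1$ it *commits* to bin $0$, and otherwise it tosses a fair coin. Let $M$ be the number of committed players. Conditioning on the set of these players gives

$$
W(\mathbf a)=\mathbf E[e_M]\le e_0=V=W(\mathbf h). \tag{3}
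$$

(b) By Proposition 2, $W(\mathbf a)=\mathbf E[g_K]\le g_{\lfloor n/2\rfloor}$. The stated algorithm always has $K=\lfloor n/2\rfloor$, so it attains this bound. The explicit value follows from Lemma 2. ∎

For example, when $n=3$ and $\delta=1$, the rows for $m=3,2,1,0$ are

$$
\left(\tfrac16,\tfrac12,\tfrac12,\tfrac16\right),\qquad
\left(\tfrac13,\tfrac12,\tfrac13\right),\qquad
\left(\tfrac5{12},\tfrac5{12}\right),\qquad
\left(\tfrac5{12}\right).
$$

The two maxima are $5/12$ and $1/2$.

If $\delta\ge n$, every algorithm wins with probability $1$. Otherwise, the same rows determine the cases of equality.

**Corollary 1.** *Assume that $0<\delta<n$. Then $V<g_{\lfloor n/2\rfloor}$. A one-sided algorithm attains $V$ if and only if at most one $a_i$ differs from $\frac12$. In particular, $\mathbf h$ is the unique optimum among algorithms with $a_1=\dots=a_n$.*

*Proof.* We have

$$
g_1-g_0=\mathbf{Pr}\bigl(x_1\le\delta,\ \ x_2+\dots+x_n\le\delta,\ \ x_1+\dots+x_n>\delta\bigr)>0, \tag{4}
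$$

since the event contains a neighborhood of $\langle u,\dots,u\rangle$ whenever $\delta/n<u<\min\{1,\delta/(n-1)\}$. As $V$ is an average of the $g_k$ that gives positive weight to $g_0$, it follows that $V<g_{\lfloor n/2\rfloor}$.

Next, $w_{m,0}<w_{m,1}$ for all $2\le m\le n$. For $m=n$ this is (4). If it holds for some $m\ge3$, then $w_{m,2}\ge w_{m,1}>w_{m,0}$, so by (2) it holds for $m-1$. Using (2) again, together with $w_{1,0}=w_{1,1}$, we obtain

$$
e_0=e_1>e_2>\dots>e_n. \tag{5}
$$

Thus equality holds in (3) exactly when $\mathbf{Pr}(M\ge2)=0$, that is, when at most one $a_i$ differs from $\frac12$. ∎

## 4 Optimality Conditions

The optimality conditions of [3, Corollary 2] require all partial derivatives of $W$ to vanish. We show that, for $\delta<n$, they do single out fair coins in the open cube. Only here do we use an outside result, a consequence of Newton's inequalities [7]: if $\sum_k p_kz^k$ has nonnegative coefficients and only real zeros, then $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$.

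**Theorem 2.** *Assume that $0<\delta<n$. Then $\mathbf h$ is the only point of $(0,1)^n$ at which all partial derivatives of $W$ vanish, and it is a saddle point.*

*Proof.* By Corollary 1, $W$ is constant on each coordinate line through $\mathbf h$, so its partial derivatives vanish at $\mathbf h$. Since $W$ is affine in each coordinate, it also follows that

$$
W(\tfrac12+s,\tfrac12+t,\tfrac12,\dots,\tfrac12)=V+\gamma st
$$

for some constant $\gamma$. Taking $s,t>0$, Theorem 1(a) and Corollary 1 give $\gamma<0$. Hence $\mathbf h$ is a saddle point.

Now let all partial derivatives vanish at $\mathbf a\in(0,1)^n$, and suppose that two coordinates differ, say $a_1\ne a_2$. Let $p_k$ be the probability that exactly $k$ of $P_3,\dots,P_n$ choose bin $0$. It is positive for $0\le k\le n-2$, and zero otherwise. The polynomial $\sum_kp_kz^k=\prod_{i\ge3}(1-a_i+a_iz)$ has only real zeros, so $q_k=p_{k-1}/p_k$ is nondecreasing for $0\le k\le n-2$. Set

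$$
d_k=g_{k+1}-g_k,\qquad X=\sum_{k=0}^{n-1}d_kp_k,\qquad Y=\sum_{k=0}^{n-1}d_kp_{k-1}.
$$

From $W=\mathbf E[g_K]$ we get

$$
\frac{\partial W}{\partial a_1}=(1-a_2)X+a_2Y,\qquad
\frac{\partial W}{\partial a_2}=(1-a_1)X+a_1Y.
$$

Both vanish and $a_1\ne a_2$, so $X=Y=0$. Let $j=\lfloor n/2\rfloor-1$. By Proposition 2, $d_k\ge0$ for $k\le j$ and $d_k\le0$ for $k>j$. By (4), $d_{n-1}=g_0-g_1<0$. Therefore

$$
Y-q_jX=\sum_{k=0}^{n-2}d_k\,p_k\,(q_k-q_j)+d_{n-1}\,p_{n-2}<0,
$$

a contradiction.

So all $a_i$ have a common value $\alpha$, and by exchanging the bins we may assume that $\alpha\ge\frac12$. Suppose that $\alpha>\frac12$, and let $M'$ count the committed players among $P_2,\dots,P_n$. Then $\mathbf{Pr}(M'\ge1)>0$, so (3) and (5) give

$$
\frac{\partial W}{\partial a_1}=2\,\mathbf E[e_{M'+1}-e_{M'}]<0,
$$

again a contradiction. Hence $\mathbf a=\mathbf h$. ∎
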